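# Tuning the Lasso Beyond Sparsity: Guarantees for Every Regression Vector and Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive validation tunes the Lasso by tests along one solution path. Chichignoud, Lederer and Wainwright proved that, under arbitrary noise, it loses at most a factor of three in sup-norm, provided that the Lasso obeys an error bound at the true regression vector. We show that an error bound for $s$-sparse vectors already gives the factor-three guarantee for every vector, also in misspecified models. The price is an approximation term of order $1/s$ times the $\ell_1$-mass of the small coefficients, and this term is optimal up to a numerical constant. With one additional test, the same tuning parameter competes with the minimax estimator in every seminorm at once. The proofs rest on a representation of arbitrary vectors as averages of sparse vectors that fit the data almost equally well.

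## 1 Introduction

The Lasso (Tibshirani, 1996) is accurate when its tuning parameter is of the order of the largest correlation between the noise and a predictor. This correlation is not observed. Building on the method of Lepski (1990), Chichignoud, Lederer and Wainwright (2016), henceforth CLW, proposed a scheme called AV∞ that needs no information about the noise. Suppose that the Lasso has sup-norm error at most $C\lambda$ whenever $\lambda$ dominates the noise, and that a bound $\bar C\ge C$ is available. Their main theorem states that, with probability at least $1-\delta$,

$$
\hat\lambda\le\lambda^*_\delta
\qquad\text{and}\qquad
\|\hat\beta_{\hat\lambda}-\beta^*\|_\infty\le3\bar C\lambda^*_\delta, \tag{1}
$$

where $\lambda^*_\delta$ is an oracle tuning parameter.

This result has two limitations. First, its hypothesis is an error bound at the true vector $\beta^*$, and the sufficient conditions that CLW give concern exactly sparse vectors. If $\beta^*$ has more than $n$ non-zero entries, however small, no finite $C$ works for all noise vectors. Second, only the sup-norm is controlled, and the selected estimate can be poor in other losses. CLW name misspecification, other losses and other penalties as open directions, and they caution that no single approach may suit all objectives.

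Later work has carried the tests over to prediction (Chételat et al., 2017) and to logistic regression (Li and Lederer, 2019). Other calibration results rely on independent observations (Bellec et al., 2018; Chetverikov et al., 2021). Among these, the bootstrap of Lederer and Vogt (2021) covers all losses that have an oracle inequality, for bounded predictors and noise with more than four moments. For worst-case noise, Chen et al. (2026) prove sup-norm bounds for exactly sparse vectors under a restricted isometry condition.

Results for non-sparse vectors usually impose structural conditions, such as the robust null space property in Petersen and Jung (2020). The closest result is due to Juditsky and Nemirovski (2011). They assume a matrix $H$ and a number $\kappa<1/2$ with

$$
\|x\|_\infty\le\|H^\top Xx\|_\infty+\kappa\|x\|_1/s\qquad\text{for all }x\in\mathbb R^p, \tag{2}
$$

and build from $H$ an estimator that does not need the noise level. Its sup-norm error has an approximation term of order $1/s$ times the $\ell_1$-mass of the small coefficients. Without such structure, the standard device is to count the small coefficients as noise (see, for example, Bourrier et al., 2014). This loses the factor $1/s$.

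In this paper, we strengthen (1) in three ways.

- **Every regression vector.** If the Lasso error bound holds for $s$-sparse vectors, then (1) holds for all vectors and all regression functions, with $\lambda^*_\delta$ enlarged by an approximation term. The term carries the factor $1/s$ and is sharp. The result covers designs on which (2) and the restricted eigenvalue conditions fail at order $s$.
- **Every seminorm.** After one test is added, the same estimate also satisfies $\ell_q$- and prediction bounds. In every seminorm, its error is within a factor of order $\bar C$ of the minimax error for the given design, at the enlarged noise level.
- **Other penalties.** The extension to non-sparse vectors applies to any family of estimators and any atomic norm, including the nuclear norm.

The noise remains arbitrary throughout, and one Lasso path still suffices.

Section 2 presents the scheme and the main result (Theorem 1). Section 3 shows by examples that the bounds are sharp, and Section 4 concludes. Proofs are in the appendices.

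*Notation:* A vector is $s$-sparse if it has at most $s$ non-zero entries. We write $\sigma_k(\beta)$ for the $\ell_1$-norm of $\beta$ after deleting its $k$ entries of largest magnitude, and $\beta_S$ for the restriction of $\beta$ to an index set $S$. The basis vectors are $e_1,\dots,e_p$, and $\mathbf 1_k$ is a vector of $k$ ones.

## 2 Background and Methodology

We first fix the model and the benchmarks, and then describe the scheme and its guarantees.

### 2.1 Framework

We observe a fixed design matrix $X\in\mathbb R^{n\times p}$ and an outcome

$$
Y=f+\varepsilon, \tag{Model}
$$

where $f\in\mathbb R^n$ is fixed and $\varepsilon$ has an arbitrary distribution. The linear model is the case $f=X\beta^*$. We set $\Sigma:=X^\top X/n$ and assume that $X\ne0$ and $\Sigma_{jj}\le1$ for all $j$. For $y\in\mathbb R^n$ and $\lambda>0$, let

$$
\hat\beta_\lambda(y)\in\operatorname*{arg\,min}_{\beta\in\mathbb R^p}
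\Big\{\frac{\|y-X\beta\|_2^2}{n}+\lambda\|\beta\|_1\Big\}, \tag{Lasso}
$$

and write $\hat\beta_\lambda:=\hat\beta_\lambda(Y)$. Residuals $r\in\mathbb R^n$ are measured by

$$
\eta(r):=4\|X^\top r\|_\infty/n,
$$

and $\mathcal T_\lambda:=\{\eta(\varepsilon)\le\lambda\}$ is the event that $\lambda$ dominates the noise.

Assumption $\ell_\infty(C)$ of CLW says that $\|\hat\beta_\lambda-\beta^*\|_\infty\le C\lambda$ on $\mathcal T_\lambda$. A bound at one vector cannot control the error at others: at $\beta^*=0$, it holds for every design. We therefore state it as a property of the design at a sparsity level $1\le s\le p$.

**Assumption $\ell_\infty(C,s)$.** *If $u$ is $s$-sparse, $y\in\mathbb R^n$, and $\lambda>0$ satisfies $\lambda\ge\eta(y-Xu)$, then every Lasso solution obeys $\|\hat\beta_\lambda(y)-u\|_\infty\le C\lambda$.*

This assumption refers only to exactly sparse vectors. Section 2.3 derives it from the restricted eigenvalue and diagonal dominance conditions used by CLW.

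The distance of a general vector from sparsity is measured by

$$
\rho_s(\beta):=\min_{0\le k\le s}\frac{\sigma_k(\beta)}{s-k+1}, \tag{3}
$$

which vanishes exactly when $\beta$ is $s$-sparse.

Tuning parameters are taken from a fixed unbounded grid $\Lambda=\{0<\lambda_1<\lambda_2<\cdots\}$, and $\lceil x\rceil_\Lambda$ denotes the smallest grid point that is at least $x$. Let $N$ be the first index with $\lambda_N\ge2\|X^\top Y\|_\infty/n$. The Lasso is zero from $\lambda_N$ on, so only finitely many fits are needed.

**Definition 1 (Oracle tuning parameters).** *For $\delta\in(0,1)$ and $\beta\in\mathbb R^p$, let*

$$
\lambda^*_\delta:=\min\{\lambda\in\Lambda:\mathbb P(\mathcal T_\lambda)\ge1-\delta\},
\qquad
\lambda_\delta(\beta):=\big\lceil\lambda^*_\delta+\eta(f-X\beta)+72\rho_s(\beta)\big\rceil_\Lambda .
$$

The first quantity is the oracle of CLW. If $f=X\beta^*$ with $\beta^*$ being $s$-sparse, then $\lambda_\delta(\beta^*)=\lambda^*_\delta$.

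For general losses, we compare with all estimators.

**Definition 2 (Minimax constant).** *For a seminorm $\mathcal L$ on $\mathbb R^p$ and an integer $m\ge1$, let*

$$
\mathcal R_{\mathcal L}(m):=\inf_{\phi:\mathbb R^n\to\mathbb R^p}\ 
\sup\big\{\mathcal L\big(\phi(Xu+r)-u\big):\ u\text{ is $m$-sparse},\ \eta(r)\le1\big\}.
$$

*For the sup-norm, we write $\mathcal R_\infty(m)$.*

By scaling, $\mathcal R_{\mathcal L}(m)\lambda$ is the minimax error over $m$-sparse vectors and all noise vectors of level at most $\lambda$. The competitor $\phi$ knows the loss, the sparsity and the noise level, and its running time is unrestricted.

### 2.2 Adaptive Calibration Scheme

The scheme combines the pairwise test of CLW with a test on the small coefficients of each estimate.

**Definition 3 (AV∞⁺).** *Given $\bar C$ and $s$, let $\hat\lambda$ be the smallest $\lambda\in\Lambda$ such that all grid points $\lambda',\lambda''\ge\lambda$ satisfy*

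$$
\|\hat\beta_{\lambda'}-\hat\beta_{\lambda''}\|_\infty\le\bar C(\lambda'+\lambda''), \tag{T1}
$$

$$
\sigma_s(\hat\beta_{\lambda'})\le3s\bar C\lambda'. \tag{T2}
$$

Omitting (T2) gives AV∞. Tests involving grid points above $\lambda_N$ are redundant, which leads to the following routine.

> **Algorithm 1.**
> 1. Set $j\leftarrow N$.
> 2. If $j=1$, go to step 4. Otherwise, compute $\hat\beta_{\lambda_{j-1}}$.
> 3. If this estimate passes (T2), and passes (T1) against each of $\hat\beta_{\lambda_j},\dots,\hat\beta_{\lambda_N}$, set $j\leftarrow j-1$ and return to step 2.
> 4. Output $\hat\lambda=\lambda_j$.

The only extra work compared with AV∞ is to sort each estimate.

**Theorem 1 (Guarantees for every vector and every seminorm).** *Suppose that Assumption $\ell_\infty(C,s)$ holds, and run AV∞⁺ with $s$ and $\bar C\ge C$. Let $\delta\in(0,1)$. On the event $\mathcal T_{\lambda^*_\delta}$, which has probability at least $1-\delta$, the following bounds hold simultaneously for all $\beta\in\mathbb R^p$.*

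*(i) The tuning parameter and the sup-norm error satisfy*

$$
\hat\lambda\le\lambda_\delta(\beta)
\qquad\text{and}\qquad
\|\hat\beta_{\hat\lambda}-\beta\|_\infty\le3\bar C\,\lambda_\delta(\beta).
$$

*(ii) The $\ell_1$-error and the prediction error satisfy*

$$
\|\hat\beta_{\hat\lambda}-\beta\|_1\le10\,s\bar C\,\lambda_\delta(\beta)
\qquad\text{and}\qquad
\frac{\|X(\hat\beta_{\hat\lambda}-\beta)\|_2^2}{n}\le\frac{15}{2}\,s\bar C\,\lambda_\delta(\beta)^2 .
$$

*(iii) For every seminorm $\mathcal L$ and every integer $m\ge1$,*

$$
\mathcal L(\hat\beta_{\hat\lambda}-\beta)\le
\Big(3+\frac{360\,s\bar C}{m}\Big)\,\mathcal R_{\mathcal L}(m)\,\lambda_\delta(\beta).
$$

*Part (i) also holds for AV∞, which does not use $s$. If $f=X\beta^*$ and $\beta^*$ is $s$-sparse, then all three parts hold at $\beta=\beta^*$ under Assumption $\ell_\infty(C)$ of CLW alone.*

For $s=p$, test (T2) is void, and the last sentence recovers (1). The theorem is proved in Appendix A.

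**Remark 1 (Size of the approximation term).** If $\sum_j\min\{|\beta_j|/\lambda^*_\delta,1\}\le s$, which is the capped-$\ell_1$ sparsity of Zhang and Zhang (2014), then $\rho_s(\beta)\le\lambda^*_\delta$. To see this, let $k$ in (3) be the number of entries larger than $\lambda^*_\delta$ in magnitude. Such vectors are thus estimated at the same rate as $s$-sparse ones.

If the $j$th largest entry of $\beta$ is at most $Rj^{-\alpha}$ in magnitude, with $\alpha>1$, then $k=\lceil s/2\rceil$ gives

$$
\rho_s(\beta)\le\frac{R}{\alpha-1}\Big(\frac s2\Big)^{-\alpha}.
$$

Counting the small coefficients as noise in (1) gives the order $Rs^{1-\alpha}$ instead. This loss occurs even for benign designs. If all correlations equal $0.2$, any non-negative vector $v$ of small coefficients has $\|\Sigma v\|_\infty\ge0.2\|v\|_1$.

**Remark 2 (Misspecification).** For a non-linear regression function, let $\beta$ minimize $\|f-X\beta\|_2$. Then $\eta(f-X\beta)=0$. The non-linearity enters only through $\rho_s(\beta)$, that is, through the fact that the best linear approximation need not be sparse.

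**Remark 3 (All losses at once).** Interpolating between (i) and (ii) bounds the $\ell_q$-error by $10s^{1/q}\bar C\lambda_\delta(\beta)$ for $1\le q\le\infty$. Part (iii) also covers linear contrasts, prediction at new design points, and group norms. With $m=s$, it gives minimax optimality up to the factor $3+360\bar C$. With $m\ge360s\bar C$, the factor is at most $4$. The estimate does not depend on the loss.

The main tool behind the theorem is a lemma that needs no design condition beyond $\Sigma_{jj}\le1$.

**Lemma 1 (Averages of sparse vectors).** *For every integer $K\ge1$, every $v\in\mathbb R^p$ is a convex combination of finitely many $K$-sparse vectors $u$, each of which satisfies*

$$
\|\Sigma(u-v)\|_\infty\le\frac{18\|v\|_1}{K+1}.
$$

Applied to the small coefficients of $\beta$, the lemma produces many sparse vectors, each of which explains the observed data with slightly more noise. The Lasso is close to each of them, and hence to their average $\beta$. A single sparse approximation would not suffice for this argument, because its own distance to $\beta$ would remain to be bounded.

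Maurey's sampling argument (Pisier, 1981) gives sparse approximations at the rate $K^{-1/2}$. For $\Sigma=I$, the rate $1/K$ follows from the polytope representation of Cai and Zhang (2014). To reach it for every $\Sigma$, we combine repeated halving from discrepancy theory (Lovász et al., 1986) with matching pursuit (Mallat and Zhang, 1993). Keeping both halves to preserve the mean is a device also used by Shetty et al. (2022). Passing from sparse to general vectors by averaging is familiar from the transfer principle of Oliveira (2016) for quadratic forms.

### 2.3 Conditions on the Design Matrix

Let $u$ have support $S$ with $|S|\le s$, and let $\lambda\ge\eta(y-Xu)$. The error $\Delta=\hat\beta_\lambda(y)-u$ obeys the standard bounds

$$
\|\Sigma\Delta\|_\infty\le\tfrac34\lambda,\qquad
\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1,\qquad
\|\Delta\|_1\le4s\|\Delta\|_\infty, \tag{4}
$$

whose proof is recalled in Appendix A.2.

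The $\ell_\infty$-restricted eigenvalue condition (Ye and Zhang, 2010) requires $\|\Sigma\Delta\|_\infty\ge\gamma\|\Delta\|_\infty$ on the cone in (4). If it holds for all $|S|\le s$, then Assumption $\ell_\infty(C,s)$ holds with $C=3/(4\gamma)$. Diagonal dominance is a special case. If $\Sigma$ has unit diagonal and the $4s$ largest off-diagonal magnitudes in each row sum to at most $\nu<1$, one can take $\gamma=1-\nu$.

CLW also impose the restricted eigenvalue condition at a single support. Even this version implies our assumption, at a proportionally smaller sparsity level.

**Lemma 2 (One support suffices).** *Suppose that there is a set $T$ such that $\|\Sigma x\|_\infty\ge\gamma\|x\|_\infty$ whenever $\|x_{T^c}\|_1\le\|x_T\|_1$. Then Assumption $\ell_\infty(C,s)$ holds with $C=3/(2\gamma)$ for every $1\le s\le\gamma|T|/32$.*

The proof is in Appendix B.1. None of these conditions is necessary, as Section 3.1 shows.

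### 2.4 Other Penalties

The averaging argument is not specific to the Lasso. Let $\mathcal A\subset\mathbb R^p$ be a compact symmetric spanning set of *atoms* with $a^\top\Sigma a\le1$ for all $a\in\mathcal A$. Let $\Omega$ be the norm whose unit ball is the convex hull of $\mathcal A$. In this subsection, "$k$-sparse" means a linear combination of at most $k$ atoms, and $\eta$ is replaced by $\eta(r)=4\max_{a\in\mathcal A}|a^\top X^\top r|/n$, also in the definition of $\lambda^*_\delta$.

**Corollary 1 (General estimators).** *Let $\mathcal L$ be a seminorm. Let $\tilde\beta_\lambda$ be any estimators with $\mathcal L(\tilde\beta_\lambda(y)-u)\le C\lambda$ whenever $u$ is $s$-sparse and $\lambda\ge\eta(y-Xu)$. Select $\tilde\lambda$ by (T1) alone, with $\mathcal L$ in place of the sup-norm and $\bar C\ge C$. Then, with probability at least $1-\delta$,*

$$
\mathcal L(\tilde\beta_{\tilde\lambda}-\beta)\le
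3\bar C\Big\lceil\lambda^*_\delta+\eta(f-X\beta)+\frac{72\,\Omega(\beta-h)}{s-k+1}\Big\rceil_\Lambda
$$

*for all $\beta\in\mathbb R^p$, all $0\le k<s$, and all $k$-sparse $h$.*

The proof is in Appendix B.2. With signed basis vectors as atoms, the corollary applies to nonconvex penalties whenever they satisfy the sparse error bound. With unit rank-one matrices as atoms, it turns an operator-norm bound for matrices of rank $s$ into a calibration guarantee for matrices of any rank.

## 3 Examples

We now use explicit designs to test the sharpness of Theorem 1. The propositions are proved in Appendix C.

### 3.1 The Approximation Term

**Proposition 1.** *For integers $s,t\ge1$, let $p=2s+t$, $n=p-1$, and*

$$
v=(t,\mathbf 1_{2s+t-1}),\qquad
\Sigma=I-\frac{vv^\top}{\|v\|_2^2},\qquad
\beta^+=(t,\mathbf 1_s,0,\dots,0),\qquad
\beta^-=\beta^+-v .
$$

*(a) Assumption $\ell_\infty(C,s)$ holds with $C=3(t+1)/4$.*

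*(b) We have $\rho_s(\beta^+)=\sigma_k(\beta^+)/(s-k+1)=1$ for all $1\le k\le s$. For the noiseless data $Y=X\beta^+$, every Lasso solution with any $\lambda>0$ satisfies $\|\hat\beta_\lambda-\beta^+\|_\infty\ge C/3$.*

*(c) Without noise, every estimator has sup-norm error at least $C/3$ at $\beta^+$ or at $\beta^-$. If $t\le s$, then $\rho_s(\beta^-)\le2$. Moreover, $\mathcal R_\infty(s)\ge C/6$.*

By (b), no tuning rule can improve the term $C\sigma_k(\beta)/(s-k+1)$ by more than a numerical factor, for any $1\le k\le s$. By (c), when $t\le s$, both the noise term and the approximation term in Theorem 1(i) are necessary for all estimators.

The example also separates our assumption from earlier conditions. The null vector $v$ lies in the cone in (4) for $S=\{1,\dots,s\}$, so the restricted eigenvalue and compatibility constants of order $s$ are zero. Condition (2) at order $s'$ requires $\|v\|_1>2s'\|v\|_\infty$, so it fails for every $s'\ge s/t+1$, whatever the matrix $H$.

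This gap in sparsity, of order $C$, is the largest possible. Indeed, $\mathcal R_\infty(s)\le C$ under our assumption, and inequality (8) in Appendix A then yields (2) at all orders below $s/(72C)$.

### 3.2 Other Losses

Test (T2) cannot be omitted from parts (ii) and (iii). Take $X=\sqrt n\,I$, $f=0$, and random signs as noise. Use a grid with $\lambda_1=1/\sqrt n$ that contains $4/\sqrt n=\lambda^*_\delta$. The Lasso is soft thresholding at $\lambda/2$, so (T1) always passes with $\bar C=C=3/4$. Hence AV∞ selects $\lambda_1$ and has $\ell_1$-error $p\lambda^*_\delta/8$. The error of AV∞⁺ is at most $7.5\,s\lambda^*_\delta$.

The same design shows that $s$ cannot be replaced by the true sparsity. An estimator that is exact on noiseless $s$-sparse data returns $u=(\mathbf 1_s,0,\dots,0)$ when $Y=Xu$. These data also arise from $\beta^*=0$ and $\varepsilon=Xu$, and then the $\ell_1$-error is $s\,\eta(\varepsilon)/4$.

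Finally, a factor of order $C$ in part (iii) with $m=s$ is unavoidable for every tuning rule.

**Proposition 2.** *For every $s\ge1$ and $C>9/8$, there are a design satisfying Assumption $\ell_\infty(C,s)$, an $s$-sparse $\beta^*$, and a noise vector $\varepsilon$ with $\eta(\varepsilon)>0$, such that for $Y=X\beta^*+\varepsilon$,*

$$
\|\hat\beta_\lambda-\beta^*\|_\infty\ge\frac{C}{32}\,\mathcal R_\infty(s)\,\eta(\varepsilon)
\qquad\text{for all }\lambda>0 .
$$

## 4 Conclusions

A sup-norm bound for the Lasso on exactly sparse vectors is enough to calibrate it for all regression vectors. The factor three is retained, and the approximation term has the optimal order. One additional test makes the same estimate competitive in every seminorm.

Some limitations remain. The scheme needs the bound $\bar C$, as AV∞ does, and test (T2) needs a sparsity level. The constants $72$ and $360$ have not been optimized. The benchmark in part (iii) concerns arbitrary noise, and smaller errors can be possible when the noise is known to be independent. It would be interesting to find a counterpart of Lemma 1 for generalized linear models.

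## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 1

We prove a version for general atoms, which also serves Corollary 1. Write $Q(x):=x^\top\Sigma x$. Let $\mathcal A$ be a symmetric set with $Q(a)\le1$ for all $a\in\mathcal A$, and define the seminorm

$$
|x|_{\mathcal A}:=\sup_{a\in\mathcal A}|a^\top\Sigma x| .
$$

By the Cauchy–Schwarz inequality, $|a|_{\mathcal A}\le1$ for every atom.

**Claim.** *Every $v$ in the convex hull of $\mathcal A$ is a convex combination of finitely many vectors $u$, each of which is a linear combination of at most $K$ atoms and satisfies $|u-v|_{\mathcal A}\le18/(K+1)$.*

Lemma 1 follows by scaling, with $\mathcal A=\{\pm e_1,\dots,\pm e_p\}$.

Write $v=\sum_{i=1}^Iw_ia_i$ with weights $w_i\ge0$ summing to one. If $K\le8$, the atoms $a_i$ themselves work, since $|a_i-v|_{\mathcal A}\le2\le18/(K+1)$. Assume from now on that $K\ge9$.

**Step 1: Correction.** For any $d\in\mathbb R^p$ and $\tau>0$, there is a vector $c$ such that

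$$
|d-c|_{\mathcal A}\le\tau,\qquad c\text{ is a linear combination of at most }Q(d)/\tau^2\text{ atoms}, \tag{5}
$$

and the absolute values of the coefficients sum to at most $Q(d)/\tau$.

To construct it, start from $c=0$. As long as some atom $a$ has $\alpha:=a^\top\Sigma(d-c)$ with $|\alpha|>\tau$, replace $c$ by $c+\alpha a$. This changes $Q(d-c)$ by $-2\alpha^2+\alpha^2Q(a)\le-\alpha^2$. Since $Q\ge0$, the coefficients satisfy $\sum\alpha^2\le Q(d)$. Both bounds follow from $|\alpha|>\tau$.

**Step 2: Halving.** Let $\mathcal A_L$ be the set of averages of $L$ atoms, with repetitions allowed. Take $z=(2L)^{-1}\sum_{i=1}^{2L}b_i\in\mathcal A_{2L}$. Draw signs $\xi_1,\dots,\xi_{2L}$ uniformly among those with sum zero, and set $d=(2L)^{-1}\sum_i\xi_ib_i$. Then $z+d$ and $z-d$ both belong to $\mathcal A_L$. Because $\mathbb E\,\xi_i\xi_j=-1/(2L-1)$ for $i\ne j$,

$$
\mathbb E\,Q(d)=\frac1{4L^2}\Big[\frac{2L}{2L-1}\sum_iQ(b_i)-\frac1{2L-1}Q\Big(\sum_ib_i\Big)\Big]\le\frac1{2L-1}.
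$$

Fix signs with $Q(d)\le1/(2L-1)$, and take $c$ from (5). Then

$$
z=\tfrac12\big[(z+d)-c\big]+\tfrac12\big[(z-d)+c\big]. \tag{6}
$$

Each bracket is within $\tau$ of $z$ in $|\cdot|_{\mathcal A}$. Each is an element of $\mathcal A_L$ plus a linear combination of at most $1/((2L-1)\tau^2)$ atoms.

**Step 3: Iteration.** Set

$$
M:=\lceil K/2\rceil\ge5,\qquad \tau_l:=\frac{8}{5M}\Big(\frac45\Big)^l\quad(l\ge0).
$$

Let $z\in\mathcal A_{2^JM}$ for some $J\ge1$. Apply (6) successively for $l=J-1,\dots,0$, with $L=2^lM$ and $\tau=\tau_l$. At each stage, split only the part in $\mathcal A_{2L}$ and leave the earlier corrections unchanged. This expresses $z$ as the average of $2^J$ vectors $u$, each an element of $\mathcal A_M$ plus $J$ corrections.

Since $2^{l+1}M-1\ge2^l(2M-1)$, the number of atoms in these corrections is at most

$$
\sum_{l\ge0}\frac1{2^l(2M-1)\tau_l^2}
=\frac{M^2}{2M-1}\cdot\frac{25}{64}\sum_{l\ge0}\Big(\frac{25}{32}\Big)^l
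=\frac{25}{14}\cdot\frac{M^2}{2M-1}
\le\frac{125}{126}M .
$$

The last step uses $M/(2M-1)\le5/9$. The number is an integer smaller than $M$, so each $u$ uses at most $2M-1\le K$ atoms. Moreover,

$$
|u-z|_{\mathcal A}\le\sum_{l<J}\tau_l=\frac8M\Big(1-\Big(\frac45\Big)^J\Big). \tag{7}
$$

**Step 4: Initial rounding.** Choose $J\ge1$ so large that $I2^{-J}\le8(4/5)^J$, and put $L=2^JM$. The vector $Lw$ lies in the polytope

$$
\Big\{x\in\mathbb R^I:\ \lfloor Lw_i\rfloor\le x_i\le\lceil Lw_i\rceil,\ \ \sum_ix_i=L\Big\}.
$$

A vertex has at most one coordinate strictly between its bounds, and the sum constraint forces that coordinate to be an integer. All vertices are therefore integral. It follows that $v$ is a convex combination of vectors $z=\sum_ix_ia_i/L\in\mathcal A_L$ with

$$
|z-v|_{\mathcal A}\le\frac IL\le\frac8M\Big(\frac45\Big)^J .
$$

Apply Step 3 to each such $z$. By (7), every resulting $u$ satisfies $|u-v|_{\mathcal A}\le8/M\le16/K\le18/(K+1)$. ∎

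### A.2 The Lasso at a Fixed Tuning Parameter

A vector $b$ solves the Lasso for $(y,\lambda)$ if and only if $X^\top(y-Xb)/n=\lambda z/2$ for some subgradient $z$ of $\|\cdot\|_1$ at $b$. In particular, $\eta(y-Xb)\le2\lambda$.

In the setting of (4), this gives $4\|\Sigma\Delta\|_\infty\le\eta(y-Xb)+\eta(y-Xu)\le3\lambda$. Comparing the objective at $b$ and at $u$ gives

$$
0\le Q(\Delta)\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big),
$$

which is the cone inequality in (4). The third inequality in (4) follows from it.

We also note that Assumption $\ell_\infty(C,s)$ forces $C\ge1/2$. Let $j$ maximize $\Sigma_{jj}$, and take $u=e_j$, $y=Xe_j$ and $\lambda=2\Sigma_{jj}\le2$. Then zero is a Lasso solution, so $1\le C\lambda\le2C$.

**Lemma 3.** *Suppose that Assumption $\ell_\infty(C,s)$ holds. Let $\beta\in\mathbb R^p$, $y\in\mathbb R^n$, and $\lambda>0$ satisfy $\lambda\ge\eta(y-X\beta)+72\rho_s(\beta)$. Then every Lasso solution $b=\hat\beta_\lambda(y)$ obeys*

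$$
\|b-\beta\|_\infty\le C\lambda\qquad\text{and}\qquad\sigma_s(b)\le3sC\lambda .
$$

*Proof.* Write $\rho=\rho_s(\beta)$, let $k$ attain the minimum in (3), and put $K=s-k$. Split $\beta=h+v$, where $h$ keeps the $k$ entries of largest magnitude. Then $\|v\|_1=(K+1)\rho$.

Suppose first that $K\ge1$. By Lemma 1 applied to $v$, the vector $\beta$ is a convex combination of $s$-sparse vectors $u$ with $\|\Sigma(u-\beta)\|_\infty\le18\rho$. Each of them satisfies

$$
\eta(y-Xu)\le\eta(y-X\beta)+72\rho\le\lambda .
$$

The assumption gives $\|b-u\|_\infty\le C\lambda$ for each $u$, and convexity gives $\|b-\beta\|_\infty\le C\lambda$.

Suppose next that $K=0$. Then $\|v\|_1=\rho$, and $|\Sigma_{ij}|\le1$ gives $\eta(y-Xh)\le\lambda-68\rho$. Set

$$
\lambda'=\lambda-2\rho>0,\qquad y'=Xb+\frac{\lambda'}{\lambda}(y-Xb).
$$

By the optimality conditions, $b$ also solves the Lasso for $(y',\lambda')$. Furthermore, $\eta(y'-y)=(2\rho/\lambda)\,\eta(y-Xb)\le4\rho$, so $\eta(y'-Xh)\le\lambda-64\rho\le\lambda'$. The assumption and $C\ge1/2$ give

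$$
\|b-\beta\|_\infty\le\|b-h\|_\infty+\rho\le C(\lambda-2\rho)+\rho\le C\lambda .
$$

In both cases, we have found an $s$-sparse vector $u$ with $\eta(y-Xu)\le\lambda$; in the second case, $u=h$. If $S$ is its support, then (4) and the assumption yield

$$
\sigma_s(b)\le\|(b-u)_{S^c}\|_1\le3\|(b-u)_S\|_1\le3sC\lambda .\qquad∎
$$

### A.3 Comparison with the Minimax Constant

The first assertion below is the classical two-point argument of optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 4.** *Let $\omega:=\sup\{\mathcal L(u):u\text{ is $2m$-sparse},\ \|\Sigma u\|_\infty\le1\}$. Then $\omega/4\le\mathcal R_{\mathcal L}(m)\le\omega/2$. Moreover, every $x\ne0$ satisfies*

$$
\mathcal L(x)\le\mathcal R_{\mathcal L}(m)\Big(4\|\Sigma x\|_\infty+\frac{36\|x\|_1}{m}\Big). \tag{8}
$$

*Proof.* Take $u$ as in the definition of $\omega$, and write $u/2=u'-u''$ with $m$-sparse $u',u''$. The data $y=X(u'+u'')/2$ satisfy

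$$
\eta(y-Xu')=\eta(y-Xu'')=\|\Sigma u\|_\infty\le1 .
$$

Any estimate is at distance at least $\mathcal L(u)/4$ from one of $u',u''$. This proves the lower bound.

For the upper bound, let $\phi(y)$ be any $m$-sparse $b$ with $\eta(y-Xb)\le1$, whenever one exists. Its error $\Delta$ is $2m$-sparse and satisfies $\|\Sigma\Delta\|_\infty\le1/2$, so $\mathcal L(\Delta)\le\omega/2$.

By Lemma 1 with $K=2m$, the vector $x$ is a convex combination of $2m$-sparse vectors $u$ with $\|\Sigma u\|_\infty\le B:=\|\Sigma x\|_\infty+9\|x\|_1/m$. Each has $\mathcal L(u)\le\omega B\le4\mathcal R_{\mathcal L}(m)B$. Convexity of $\mathcal L$ gives (8). ∎

### A.4 Completion of the Proof

Work on $\mathcal T_{\lambda^*_\delta}$. Fix any $\beta$, and write $\mu=\lambda_\delta(\beta)$ and $\Delta=\hat\beta_{\hat\lambda}-\beta$. By Definition 1,

$$
\mu\ge\eta(Y-X\beta)+72\rho_s(\beta).
$$

Lemma 3 therefore gives

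$$
\|\hat\beta_\lambda-\beta\|_\infty\le C\lambda
\quad\text{and}\quad
\sigma_s(\hat\beta_\lambda)\le3sC\lambda
\qquad\text{for all }\lambda\ge\mu. \tag{9}
$$

**Part (i).** Given (9), this is the Lepski-type argument of CLW. By (9) and the triangle inequality, both tests pass for all grid points $\lambda',\lambda''\ge\mu$. Hence $\hat\lambda\le\mu$. Test (T1) then applies to the pair $(\hat\lambda,\mu)$, and

$$
\|\Delta\|_\infty\le\|\hat\beta_{\hat\lambda}-\hat\beta_\mu\|_\infty+\|\hat\beta_\mu-\beta\|_\infty
\le\bar C(\hat\lambda+\mu)+C\mu\le3\bar C\mu .
$$

The argument is unchanged if (T2) is omitted.

**Part (ii).** Let $T$ consist of the positions of the $s$ largest entries of $\hat\beta_{\hat\lambda}$ and of the $s$ largest entries of $\beta$, in magnitude. By part (i) and (T2),

$$
\|\Delta\|_1\le|T|\,\|\Delta\|_\infty+\sigma_s(\hat\beta_{\hat\lambda})+\sigma_s(\beta)\le9s\bar C\mu+\sigma_s(\beta).
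$$

Furthermore, $\sigma_s(\beta)\le(s+1)\rho_s(\beta)\le s\mu/36\le s\bar C\mu$. This proves the $\ell_1$-bound. Next,

$$
\|\Sigma\Delta\|_\infty\le\tfrac14\eta(Y-X\hat\beta_{\hat\lambda})+\tfrac14\eta(Y-X\beta)\le\tfrac12\hat\lambda+\tfrac14\mu\le\tfrac34\mu . \tag{10}
$$

The prediction bound follows from $Q(\Delta)\le\|\Sigma\Delta\|_\infty\|\Delta\|_1$.

**Part (iii).** The claim is trivial if $\Delta=0$. Otherwise, insert (10) and the $\ell_1$-bound into (8).

**The exactly sparse case.** Let $f=X\beta^*$ with $\beta=\beta^*$ being $s$-sparse. Then (9) follows directly from Assumption $\ell_\infty(C)$ and (4), and $\sigma_s(\beta)=0$. No other step uses an assumption on the Lasso. ∎

## Appendix B. Remaining Proofs for Section 2

### B.1 Proof of Lemma 2

Let $m=|T|$. Averaging over independent signs shows that some vector $\xi$, with entries $\pm1$ on $T$ and zero elsewhere, has $Q(\xi)\le m$. Step 1 of Appendix A.1 with $\tau=2$ gives a vector $c$ with $\|c\|_1\le m/2$ and $\|\Sigma(\xi-c)\|_\infty\le2$.

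For any $\Delta$, set $a=2\|\Delta\|_1/m$ and $x^\pm=\Delta\pm a(\xi-c)$. Then

$$
\|x^\pm_T\|_1-\|x^\pm_{T^c}\|_1\ge am-\|\Delta\|_1-a\|c\|_1\ge0,
$$

so the hypothesis applies to $x^+$ and $x^-$. Since $\Delta$ is their midpoint,

$$
\gamma\|\Delta\|_\infty\le\max_\pm\|\Sigma x^\pm\|_\infty\le\|\Sigma\Delta\|_\infty+\frac{4\|\Delta\|_1}{m}.
$$

For a Lasso error, (4) bounds the right-hand side by $3\lambda/4+(16s/m)\|\Delta\|_\infty$. As $16s/m\le\gamma/2$, we obtain $\|\Delta\|_\infty\le3\lambda/(2\gamma)$. ∎

### B.2 Proof of Corollary 1

The hypothesis with $u=0$ shows that the tests pass for all grid points above $\eta(Y)$, so $\tilde\lambda$ is well defined.

Work on $\mathcal T_{\lambda^*_\delta}$, and let $\mu$ be the grid point in the claimed bound. Apply the Claim of Appendix A.1, after scaling, to $\beta-h$ with $K=s-k$. It expresses $\beta$ as a convex combination of $s$-sparse vectors $u$ with

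$$
\eta(Y-Xu)\le\eta(Y-X\beta)+\frac{72\,\Omega(\beta-h)}{s-k+1}\le\mu .
$$

By the hypothesis and convexity, $\mathcal L(\tilde\beta_\lambda-\beta)\le C\lambda$ for all $\lambda\ge\mu$. The proof of Theorem 1(i) now applies with $\mathcal L$ in place of the sup-norm. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 1

The matrix $\Sigma$ is the projection onto $v^\perp$. It has rank $n$ and diagonal entries at most one, so it arises from an admissible design, and $Xv=0$. Note also that $t/2\ge C/3$.

**(a)** Let $u$ be $s$-sparse, let $\lambda\ge\eta(y-Xu)$, and let $b$ be a Lasso solution. Write $\Delta=b-u=av+\Sigma\Delta$ for a scalar $a$, and put $\tau=\|\Sigma\Delta\|_\infty\le3\lambda/4$.

Since $Xv=0$, the function $\theta\mapsto\|b-\theta v\|_1$ is minimized at zero. Its right derivative there is non-negative, which means

$$
\sum_{j:\,b_j\le0}v_j\ge\frac{\|v\|_1}{2}=s+t-\frac12 .
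$$

The entries of $v$ on the support of $u$ sum to at most $s+t-1$. Hence some $j$ has $u_j=0$ and $b_j\le0$. For this index, $av_j\le\tau$, and $v_j\ge1$ gives $a\le\tau$. The left derivative gives $a\ge-\tau$ in the same way. Thus $\|\Delta\|_\infty\le(t+1)\tau\le C\lambda$.

**(b)** We have $\sigma_k(\beta^+)=s-k+1$ for $1\le k\le s$ and $\sigma_0(\beta^+)\ge s+1$, which gives the first assertion.

Let $b$ be a Lasso solution for $Y=X\beta^+=X\beta^-$. The optimality conditions read $\Sigma(\beta^--b)=\lambda z/2$, with $z$ a subgradient at $b$. Therefore $v^\top z=0$, and

$$
b+\lambda z/2=\beta^-+av
$$

for some scalar $a$. It follows that $z_j=\psi(\beta^-_j+av_j)$, where $\psi(x)$ is $2x/\lambda$ clipped to $[-1,1]$.

Suppose that $b_1>t/2$. Then $z_1=1$, and $\beta^-_1=0$ gives $a>1/2$. Since $\psi$ is odd and non-decreasing, $\psi(a-1)\ge-\psi(a)$. Consequently,

$$
0=v^\top z=t+s\,\psi(a)+(s+t-1)\,\psi(a-1)\ge t-(t-1)\psi(a)\ge1,
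$$

a contradiction. So $b_1\le t/2$, and the error is at least $t/2\ge C/3$.

**(c)** The vectors $\beta^\pm$ generate the same data and are at sup-distance $t$. Any estimate is thus at distance at least $t/2$ from one of them. For $t\le s$, we have $\rho_s(\beta^-)\le(s+t-1)/(s+1)\le2$.

Let $w$ be the indicator vector of the last $t$ coordinates, and let $u=v-w$. Then $u$ is $2s$-sparse, $\|u\|_\infty=t$, and $\Sigma u=tv/\|v\|_2^2-w$. Both $tv/\|v\|_2^2$ and $w$ have entries in $[0,1]$, so $\|\Sigma u\|_\infty\le1$. Lemma 4 gives $\mathcal R_\infty(s)\ge t/4\ge C/6$. ∎

### C.2 Proof of Proposition 2

Let $n=p=4s$, $\theta=9/(8C)\in(0,1)$, and

$$
v=\big(\mathbf 1_s,\tfrac16\mathbf 1_{3s}\big),\qquad
\Sigma=I-(1-\theta)\frac{vv^\top}{\|v\|_2^2}.
$$

Then $\Sigma^{-1}=I+(\theta^{-1}-1)vv^\top/\|v\|_2^2$. Since $\|v\|_1=3s/2$ and $\|v\|_2^2\ge s$, each row of $\Sigma^{-1}$ has $\ell_1$-norm at most $3/(2\theta)$. With (4), this proves Assumption $\ell_\infty(C,s)$.

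If $u$ is $2s$-sparse, then $\Sigma u=u-av$ for a scalar $a$, and one of the last $3s$ entries of $u$ is zero. Hence $|a|\le6\|\Sigma u\|_\infty$ and $\|u\|_\infty\le7\|\Sigma u\|_\infty$. By Lemma 4, $\mathcal R_\infty(s)\le7/2$.

Take $\beta^*=(\mathbf 1_s,0,\dots,0)$ and $\varepsilon=-Xv$, so that $\eta(\varepsilon)=4\theta$ and $Y=X(\beta^*-v)$. Comparing the Lasso objective with its value at $\beta^*-v$ gives $\|\hat\beta_\lambda\|_1\le\|\beta^*-v\|_1=s/2$. One of the first $s$ entries of $\hat\beta_\lambda$ is therefore at most $1/2$, and the sup-norm error is at least $1/2$. Finally,

$$
C\,\mathcal R_\infty(s)\,\eta(\varepsilon)\le\frac{9}{8\theta}\cdot\frac72\cdot4\theta<16,
$$

which completes the proof. ∎
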